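# An Exponential Population Hierarchy for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex problems are often attacked by running gradient descent (GD) on a population of solutions that undergo mutation and selection. Existing guarantees compare such methods with particular competitors, and leave open whether the population achieves anything that a cleverer method could not achieve without it. In this paper, we prove that it does, at essentially every population size. For every dimension $d\ge5$ and population size $N\ge C\log^2 d$, we construct smooth functions on which the unmodified evolutionary GD (EGD) algorithm finds a nearly optimal solution in $(Nd)^{O(1)}$ iterations. On the same functions, every randomized algorithm with a sufficiently small constant fraction of the memory of EGD needs more than $(Nd)^d$ queries, even if it sees derivatives of all orders. The same separation holds for truncation selection. The key step is to show that mutation and selection can simulate arbitrary crossover operators. We also show that matching $G\ge d$ generations of EGD takes $\min\{Nd,G\}$ bits in the worst case, up to logarithmic factors.

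## 1 Introduction

Training neural networks and searching for control policies both lead to non-convex optimization. For such problems, a single trajectory is enough to find an approximate second-order stationary point: perturbed GD (PGD) does so in polynomial time while storing one solution [Jin *et al.*, 2017]. Such a point can, however, be far worse than the global optimum.

Evolutionary algorithms (EAs) keep a whole population in the hope of doing better, and several methods combine this idea with gradients [Jaderberg *et al.*, 2017; Cui *et al.*, 2018]. Xue *et al.* [2021] proposed one of them, EGD, with a convergence guarantee. Their iteration bound has the same order as that of PGD, and their bound on the failure probability is smaller than that of independent PGD runs.

A population of size $N$ multiplies the memory by $N$. One would therefore like to know whether it is a real computational resource, or whether a better algorithm could always do without it. Several lines of work bear on this question. Exponential gaps are known between different population sizes of one fixed EA [Storch, 2008; Witt, 2008], and between "go with the winners" algorithms and independent runs [Aldous and Vazirani, 1994]. These results do not exclude other algorithms. Memory-restricted black-box complexity [Droste *et al.*, 2006] does consider all algorithms, and shows that very little memory can be surprisingly powerful [Doerr and Winzen, 2014]. Memory lower bounds are also known for convex optimization and feasibility [Marsden *et al.*, 2022; Blanchard, 2024; Yu and Blanchard, 2026], but they stop at about $d^2$ stored numbers, which suffice for cutting-plane methods.

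The closest result is due to Brandenberger *et al.* [2026]. In a query model of genetic algorithms with recombination, they use the hardness of streaming parity learning [Raz, 2016] to obtain a problem of size $d$ that a specially designed policy solves with $O(d^2)$ bits, but that needs exponentially many queries with $cd^2$ bits. This separation concerns the single memory level $d^2$.

In this paper, we prove an exponential separation for every population size above $C\log^2d$, with a memory threshold that is tight up to a constant factor. The objective is a fixed smooth function that can be queried exactly, anywhere and repeatedly. The successful algorithm is an existing one and has no crossover. This may be unexpected, because individuals then never read each other's coordinates. We show that the outcome of selection is nevertheless a sufficient communication channel: on a suitable landscape, the population acts as a computer with $\Omega(N)$ registers. We then let it evaluate a function that cannot be evaluated efficiently with much less memory.

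## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, $f^*$ for the minimum of $f$, $B(\mathbf 0,r)$ for the ball of radius $r$, and $[N]$ for $\{1,\dots,N\}$. The base of $\log$ is 2. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. Throughout,

$$\nu=Nd.$$

We minimize $f:\mathbb R^d\to\mathbb R$ starting from $\mathbf 0$, and put $\Delta=f(\mathbf 0)-f^*$.

**Assumption 1.** *The gradient of $f$ is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz.*

### 2.1 Evolutionary Gradient Descent

EGD [Xue *et al.*, 2021] has a learning rate $\eta$, mutation strengths $r^{(1)},\dots,r^{(N)}$, an interval $L$ and tolerances $\epsilon,\epsilon'$. After $L+1$ initial GD steps, it repeats the *generation* in Algorithm 1. An *iteration* is one parallel update of the individuals.

**Algorithm 1** One generation of EGD

1. Each individual takes GD steps until its gradient has norm at most $\epsilon$.
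2. Each individual $x^{(p)}$ is perturbed by a uniform vector from $B(\mathbf 0,r^{(p)})$ and takes $L$ GD steps, reaching $\tilde x^{(p)}$.
3. If $f(\tilde x^{(p)})+\epsilon'<f(x^{(p)})$, the individual *escapes* to $\tilde x^{(p)}$. Otherwise it returns to $x^{(p)}$.
4. Every individual that did not escape, and whose value is at least the population mean, is replaced by the best individual.

We also treat *$K$-truncation*, for any $1\le K\le N/5$. Here each individual moves to $\tilde x^{(p)}$ as in line 2, and the $K$ worst individuals are then replaced by copies of the $K$ best, one each. For $K=1$, the best replaces the worst. For $K=N/5$, this is a variant of the rule used in population-based training [Jaderberg *et al.*, 2017].

### 2.2 Memory-bounded Algorithms

We use the model of Marsden *et al.* [2022], with a stronger oracle.

**Definition 1.** *An $S$-bit algorithm keeps $S$ bits between queries. It chooses each query $x\in\mathbb R^d$ as a function of its memory, receives $f(x)$ and all derivatives of $f$ at $x$, and updates its memory. Both operations may use unlimited computation, the number of the query, and a random tape that can be reread for free. The algorithm finds $x$ if it queries $x$.*

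### 2.3 Graph Pebbling

A *pebbling* of a directed acyclic graph is a sequence of vertex sets $\emptyset=\Pi_0,\Pi_1,\dots$ such that $\Pi_i\setminus\Pi_{i-1}$ contains at most one vertex, whose parents all lie in $\Pi_{i-1}$. The *pebbling number* of a vertex is the minimum of $\max_i|\Pi_i|$ over the pebblings in which it appears. This convention allows a pebble to slide from a parent to a child, which lowers the number by at most one.

The *pyramid of width $\kappa$* has vertices $(j,i)$ for $0\le j<\kappa$ and $i\in[\kappa-j]$. For $j\ge1$, the parents of $(j,i)$ are $(j-1,i)$ and $(j-1,i+1)$.

**Theorem 1.** *(1) [Cook, 1974] The apex of the pyramid of width $\kappa$ has pebbling number at least $\kappa$.*

*(2) [Paul et al., 1977] For every large $M$, some acyclic graph with at most $M$ vertices and in-degree at most 2 has a vertex of pebbling number $\Omega(M/\log M)$.*

## 3 The Hard Functions

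In this section, we turn a computation into a smooth function. Let $d\ge5$, $N\ge C\log^2d$, and

$$\mu=\lceil10\log\nu\rceil,\qquad n=\mu d,\qquad k=\lfloor N/640\rfloor .$$

Since $C$ is large, $N\ge3200\mu^2$. Put $\tau=2\mu$ for EGD, and $\tau=32(\mu+\lceil N/K\rceil)$ for $K$-truncation.

A *crossover program* has registers $X_1,\dots,X_k\in\{0,1\}^n$, initially zero, and $M\le N^2$ steps. Step $v$ has the form $X_i\leftarrow H_v(X_j,X_{j'})$, where $H_v$ is an arbitrary map. The register indices used in the steps form the *wiring*. The string written in step $M$ is the output $y^*$.

We first define instructions that a population can execute, then compile the program into these instructions, and finally build the function. Simulating a register machine by epidemics is an idea from population protocols [Angluin *et al.*, 2008], where agents can read each other's states. Encoding computation in a landscape for GD appears in, e.g., [Fearnley *et al.*, 2021]. The new point here is that information passes between lineages only through selection.

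### 3.1 States and Instructions

A *value* is an element of $\{0,1\}^n\cup\{\text{erased}\}$, encoded in $n+1$ bits. A *buffer* is a bit string of length at most $2n+2$. A *word* is a value or a buffer, marked as such.

The *places* are the pool, $4\mu$ *safe cells*, and $\lceil k/\mu\rceil$ *blocks* of $2\mu$ *cheap cells* each. A *state* consists of a place, a word, a priority in $\{0,1,2\}$ and a sign in $\{+,-\}$. The set $\Sigma$ of states has size at most $6N2^{2n+4}\le2^{3n}$. For $y\in\{0,1\}^n$, let $s(y)=(\text{pool},y,2,+)$. All individuals start in $s_0=s(0^n)$, and we write $s^*=s(y^*)$.

In each generation, every individual rolls an independent uniform die $z=(\sigma,j)\in\{+,-\}\times[N]$ and *proposes* a new state with sign $\sigma$. In the first generation of an instruction, the proposal also makes the changes in Table 1. Nothing else changes.

| Instruction | Pool members | Members of cell $Y$ | Generations |
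|---|---|---|---|
| Apply$(\varphi)$ | apply $\varphi$ to the word; priority 2 | | 1 |
| Save$(Y)$, $Y$ empty | priority 2; move to $Y$ if $j\le16\mu$ ($Y$ safe) or $j\le8$ ($Y$ cheap) | | 1 |
| Load$(Y,\pi)$, $Y$ safe and filled | priority 0 if the word satisfies $\pi$, otherwise 2 | move to the pool; priority 1 | $1+\tau$ |
| Fetch$(Y)$, $Y$ cheap | priority 0 | move to the pool; priority 2 | $1+\tau$ |

Table 1: The instructions.

Selection is governed by a *score* $h:\Sigma\to\{10,\dots,16\}$.

- **EGD.** The score is 10 in a cell, and $11+\text{priority}$ in the pool. A proposal is *blocked* if it is in the pool, has priority below 2 and has sign $-$. All blocked individuals are replaced by an unblocked one of highest score.
- **$K$-truncation.** The score is 13 in a cell. In the pool, it is $14+\text{priority}$ for sign $+$, and $10+\text{priority}$ for sign $-$. Nothing is blocked. The $K$ individuals of lowest score are replaced by the $K$ of highest score.

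Ties may be broken in any way that does not depend on future dice. We call this the *discrete process*.

The intended behavior is as follows. Between instructions, all pool members carry the same word, called the *accumulator*. Save copies it into $Y$, although a cheap cell may stay empty. Load replaces it by the word in $Y$ if it satisfies $\pi$. Fetch replaces it by the word in $Y$ if $Y$ is non-empty. Both Load and Fetch leave $Y$ empty.

### 3.2 Simulating Crossover

For a safe cell $Y$, let Read$(Y)$ be Load$(Y,\text{true})$ followed by Save$(Y)$. Let Write$(Y)$ be Save$(Y)$, preceded by Load$(Y,\text{false})$ if $Y$ is filled.

No individual ever sees two words. Nevertheless, Algorithm 2 appends the $i$-th bit of the value in $Y$ to the accumulator. It creates both possible extensions in auxiliary safe cells $Y_0,Y_1$, and lets selection remove the wrong one.

**Algorithm 2** Transferring one bit (the accumulator is a buffer)

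1. Apply(append 0); Save$(Y_0)$; Apply(flip the last bit); Save$(Y_1)$.
2. Read$(Y)$.
3. Load$(Y_0,$ "bit $i$ of the word is 0"$)$.
4. Load$(Y_1,$ "the word is a value"$)$.

If the bit is 0, line 3 loads the buffer ending in 0, and line 4 keeps it. If the bit is 1, line 3 keeps the value, and line 4 loads the buffer ending in 1.

Any *binary operation* $Y''\leftarrow\varphi(Y,Y')$ on safe cells therefore takes $O(n)$ instructions. We start from the empty buffer, transfer the $2n+2$ bits, apply $\varphi$, and write the result.

A safe cell occupies $\Theta(\mu)$ individuals, which is too many for $k$ registers. We thus store the registers in cheap cells, using a Reed–Solomon code. A group of $\mu$ registers is viewed as a polynomial of degree less than $\mu$ over $\mathrm{GF}(2^n)$. Its block holds the evaluations at $2\mu$ distinct points.

- To *open* a block, go through its cells. For each, set the accumulator to "erased", fetch the cell, and write the result to a safe cell. Then compute the erasure pattern, which has $2\mu\le n$ bits. If at most $\mu$ symbols are erased, each register is a linear combination of the other symbols, with coefficients determined by the pattern. Otherwise take all coefficients to be zero, so that an unused block decodes to zero. Each summand depends only on the pattern and one symbol, so decoding takes $O(\mu^2)$ binary operations.
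- To *close* an opened block, compute the $2\mu$ evaluations with $O(\mu^2)$ binary operations, reading each one and saving it to its cheap cell.

A program step opens and closes two blocks to copy its operands into safe cells. It then performs the binary operation $H_v$, and opens and closes a block to store the result. This uses $3\mu+O(1)\le4\mu$ safe cells. After step $M$, we read the output and add a final generation, in which each pool member with word $y\in\{0,1\}^n$ proposes $s(y)$.

The number of generations depends only on the wiring, and satisfies

$$G=O(Md\mu^3\tau)=O(\nu^5).\tag{1}$$

For $0\le g<G$, let $F_g(s,z)$ be the proposal from state $s$ with die $z$, or $\bot$ if that proposal is blocked. For fixed $g$ and $s$, the map $F_g(s,\cdot)$ depends on the operators through at most one entry $H_v(y,y')$, whose index is determined by $g$ and $s$.

### 3.3 The Landscape

Write $x=(t,w,a,b)\in\mathbb R\times\mathbb R^2\times\mathbb R^m\times\mathbb R^m$, where $m=\lfloor(d-3)/2\rfloor\ge d/6$. The function ignores the remaining coordinate, if there is one. The coordinate $t$ is a clock, $w$ records the die, and $a,b$ hold the state. We identify $\Sigma$ with a subset of the grid $11\cdot\{0,\dots,2^{18\mu}-1\}^m$, with $s_0=\mathbf 0$. Put

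$$R=11\cdot2^{18\mu}\sqrt d+10,\quad \delta=\frac1{32\nu^3G},\quad \Lambda=\frac{2R^2}{\delta},\quad t_g=23\Lambda g,\quad E=2\nu(t_G+25).$$

The numbers $R$, $1/\delta$, $\Lambda$ and $E$ are all $\nu^{O(1)}$.

Fix a smooth even function $\theta:\mathbb R\to[0,1]$ that equals 1 on $[-4,4]$, vanishes outside $(-5,5)$, is non-decreasing on $(-\infty,0]$, and has $|\theta'|\le2$. Define

$$\chi(q)=\theta(\|q\|),\qquad V(q)=\tfrac12\|q\|^2\,\theta(\|q\|/R),\qquad \psi_A(t)=\int_0^t\theta(\max\{t'-A,0\})\,dt' .$$

For $A>0$, the ramp $\psi_A$ is non-decreasing, equals $t$ for $t\le A+4$, and is at most $A+5$.

Cut the $w$-plane into $2N$ equal sectors by $N$ lines through the origin, and label the sectors by the outcomes $z$ of the die. Take the indicator of the points of sector $z$ at distance at least $5\delta$ from the lines, and convolve it with a standard smooth kernel of radius $\delta$. The result $\omega_z$ equals 1 at points of sector $z$ at distance at least $6\delta$ from the lines. Its support lies in that sector, at distance at least $4\delta$ from the lines. Let $\omega_0(w)=\theta(2\|w\|/\delta)$. These $2N+1$ functions have disjoint supports.

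For $0\le g<G$, write $u=t-t_g$ and define

$$f_g^{\rm stop}=\theta(u)\sum_{s\in\Sigma}\chi(a-s)\Big(\omega_0(w)+\sum_{z:F_g(s,z)=\bot}\omega_z(w)\Big)\Big(u+\frac{u^2}2-h(s)\Big),$$

$$f_g^{\rm move}=\theta(u/\Lambda-6)\sum_{s,z:\,F_g(s,z)\ne\bot}\chi(a-s)\,\omega_z(w)\,V\big(b-F_g(s,z)\big),$$

$$f_g^{\rm back}=\theta(u/\Lambda-17)\sum_{s\in\Sigma}\chi(b-s)\,V\big((a-s,w)\big).$$

These terms are supported on $|u|\le5$, $u\in[\Lambda,11\Lambda]$ and $u\in[12\Lambda,22\Lambda]$, respectively. The first holds an individual until a mutation releases it. The second writes the new state into $b$. The third copies it into $a$ and resets $w$. Finally,

$$f^\circ=-\psi_{t_G}(t)+\sum_{g=0}^{G-1}\big(f_g^{\rm stop}+f_g^{\rm move}+f_g^{\rm back}\big),\qquad f=f^\circ-\chi(a-s^*)\big(\psi_E(t)-\psi_{t_G}(t)\big).$$

The last term is a long slope that is present only near the correct output.

Near any point, only $O(1)$ summands are non-zero. Each summand other than $-\psi_{t_G}$ is a product of $O(1)$ factors which, with their first three derivatives, are bounded by $\nu^{O(1)}$ on its support. The derivatives of $\psi_{t_G}$ are also bounded. Thus $f$ is smooth, has gradient bounded by $\nu^{O(1)}$, and satisfies Assumption 1 with some $\ell=\rho=\nu^{O(1)}$ that does not depend on the operators. We take $\ell\ge50$.

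Moreover, $f(\mathbf 0)=-h(s_0)$, $f^\circ\ge-t_G-22$, and $f^*=-\max\psi_E\in[-E-5,-E]$. Hence $\Delta$ does not depend on the operators, $E/2\le\Delta\le E$, and

$$f^\circ>f(\mathbf 0)-\Delta/\nu\ \text{ everywhere},\qquad -E\le f^*+\Delta/\nu.\tag{2}$$

## 4 Theoretical Analysis

In this section, we prove the separation and then examine how it depends on the number of generations. Theorem 2 is the main result.

**Theorem 2.** *Let $d\ge5$, $N\ge C\log^2d$ and $\nu=Nd$. Consider EGD, or its $K$-truncation variant, with population size $N$. There is a finite family of smooth functions on $\mathbb R^d$, satisfying Assumption 1 with common $\ell,\rho,\Delta\le\nu^C$, with the following properties.*

*(1) Let $\eta=1/\ell$, $r^{(p)}\in[1,2]$, $\epsilon,\epsilon'\in(0,1]$ and $L\ge\nu^C\log\frac2{\epsilon\epsilon'}$. On every $f$ in the family, with probability at least $1-1/\nu$, the population started at $\mathbf 0$ finds a point with*

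$$f(x)\le f^*+\Delta/\nu$$

*within $\nu^CL$ iterations. This remains true if each iterate and function value is rounded with error at most $\zeta=\epsilon\epsilon'/(\nu^CL)$.*

*(2) Let $f$ be drawn uniformly from the family. Every algorithm with at most $cNd\log\nu$ bits and at most $\nu^d$ queries finds a point with*

$$f(x)\le f(\mathbf 0)-\Delta/\nu$$

*with probability at most $\nu^{-d}$.*

Lemmas 1 and 2 analyze the discrete process. Lemmas 3 and 4 show that the real population follows it. Lemma 5 gives the lower bound.

**Lemma 1.** *Suppose that the proposals of a generation put $P\ge0.9N$ individuals in the pool, and call those of highest priority the leaders. Suppose that the leaders have priority 2, or that there are at least $\mu$ of them. Then, except with probability $3\cdot2^{-\mu}$, some proposal is unblocked, selection only replaces pool members by pool members, and the number of leaders does not decrease.*

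*If the next $\tau$ generations change only signs, then, except with probability $4(\tau+1)2^{-\mu}$, this holds throughout and finally every pool member is a leader.*

*Proof.* The signs are fair and independent of the proposed places and priorities.

For EGD, only pool members are blocked. Some leader is unblocked, except with probability $2^{-\mu}$, and then every blocked individual becomes a leader. A non-leader in the pool has priority below 2, so it is blocked with probability $1/2$ in each generation. The probability that one survives $\tau$ generations is at most $N2^{-2\mu}\le2^{-\mu}$.

For $K$-truncation, let $W$ and $Z$ be the numbers of leaders and non-leaders in the pool. Let $U$ count the leaders with sign $+$, and $U'$ the non-leaders in the pool with sign $-$. The number of $+$ signs in the pool, the number of $-$ signs in the pool, and $U+U'$ each have distribution $\mathrm{Bin}(P,1/2)$. By Hoeffding's inequality, all three are at least $0.4N\ge2K$, except with probability $3e^{-N/200}\le3\cdot2^{-\mu}$.

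In that case, the $K$ best and the $K$ worst individuals all lie in the pool. The former include $\min\{K,U\}$ leaders, and the latter include $K-\min\{K,U'\}$. Since $\max\{U,U'\}\ge K$, the number of leaders grows by exactly $\min\{K,U,U'\}$.

Call a generation *good* if $U\ge W/2$ and $U'\ge Z/2$. This has conditional probability at least $1/4$. By Chernoff's bound, at least $\tau/8$ of the next $\tau$ generations are good, except with probability $e^{-\tau/32}\le2^{-\mu}$.

While $Z>0$, a good generation adds either $K$ leaders or at least $\min\{W,Z\}/2$ leaders. The first case occurs at most $N/K$ times. The second multiplies $W/Z$ by at least $3/2$. As this ratio is non-decreasing and lies in $[1/N,N]$ while $Z>0$, the second case occurs at most $\mu$ times. Since $\tau/8>N/K+\mu$, we end with $Z=0$. □

**Lemma 2.** *With probability at least $1-1/(2\nu)$, every generation of the discrete process has an unblocked proposal, and $s^*$ is proposed in the last generation.*

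*Proof.* We maintain the following invariant. All instructions so far have behaved as intended. Each filled safe cell has between $\mu$ and $32\mu$ members. Each block has at most $32\mu$ members, and each closed block has at most $\mu$ empty cells.

Under this invariant, the number of individuals outside the pool is at most

$$32\mu(4\mu+k/\mu+1)\le160\mu^2+32k\le N/10 .$$

Saving to a safe cell moves a binomial number of individuals, with mean in $[14.4\mu,16\mu]$. By Chernoff's bound, this number lies in $[\mu,32\mu]$ except with probability $2\cdot2^{-\mu}$.

The number moved while closing a block is dominated by $\mathrm{Bin}(2\mu N,8/N)$, so it exceeds $32\mu$ with probability at most $2^{-\mu}$. Each cheap cell stays empty with conditional probability at most $(1-8/N)^{0.9N}\le e^{-7}$. Thus more than $\mu$ of them stay empty with probability at most $4^\mu e^{-7\mu}\le2^{-\mu}$.

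Outside these events, Lemma 1 applies to every instruction. For Apply and Save, all pool members are leaders of priority 2. For Load, the leaders are the at least $\mu$ newcomers if $\pi$ holds, and the old pool otherwise. For Fetch, they are the newcomers, of priority 2, if there are any, and the old pool otherwise. In each case the leaders carry the intended word, so the invariant is preserved.

By Eq. (1), the total failure probability is $O(G2^{-\mu})=O(\nu^{-5})\le1/(2\nu)$. If no failure occurs, the compiled program computes $y^*$, and the pool proposes $s^*$. □

We now use the parameters of Theorem 2(1). Put $\gamma=\min\{\epsilon,\epsilon',\delta\}/2$. For large $C$, we have $L\ge\ell(5E+\ln(8/\gamma))$ and $\zeta\le\gamma/(4L)$. Thus each rounding error is at most $\eta/4$, and the errors of $L+1$ updates sum to at most $\gamma/2$.

For $g<G$, say that $x$ *rests at* $(g,s)$ if

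$$|t-t_g|\le\gamma,\qquad\|w\|\le\delta,\qquad\|a-s\|\le1,\qquad\|b-s\|\le1 .$$

Near such a point,

$$f=-t_g-h(s)+(t-t_g)^2/2,\tag{3}$$

so $\|\nabla f(x)\|\le\gamma<\epsilon$.

The *die* of a mutation vector is the sector containing its $w$-part. The vector is *clean* if its $w$-part is at distance more than $8\delta$ from all $N$ lines.

**Lemma 3.** *Let $x$ rest at $(g,s)$. Let $\tilde x$ be obtained from $x$ by a clean mutation with die $z$, followed by $L$ GD steps.*

*(i) If $F_g(s,z)=\bot$, then $f(\tilde x)\ge f(x)-\gamma^2/2$.*

*(ii) If $F_g(s,z)=s'\in\Sigma$ and $g<G-1$, then $\tilde x$ rests at $(g+1,s')$.*

*(iii) If $F_g(s,z)=s^*$ and $g=G-1$, then $f(\tilde x)\le-E$.*

*Proof.* After the mutation, $u=t-t_g$ satisfies $|u|<3$. Until the gradient moves them, the other coordinates satisfy $\|a-s\|<4$, $\|b-s\|<4$ and $\|w\|<3$, and $w$ lies in sector $z$ at distance more than $6\delta$ from the lines. These bounds include all rounding errors. In particular, $\chi(a-s)=\omega_z(w)=1$ locally.

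In case (i), Eq. (3) holds locally as long as $|u|<4$. Each GD step multiplies $u$ by $1-\eta$ and moves nothing else. So Eq. (3) still holds at $\tilde x$, which proves the claim.

Otherwise, let $s'=F_g(s,z)$. The term $f_g^{\rm stop}$ vanishes near the iterates. For $u<12\Lambda$, we have locally

$$f=-t+\tfrac12\,\theta(u/\Lambda-6)\,\|b-s'\|^2 .$$

A step leaves $a,w$ unchanged and multiplies $b-s'$ by $1-\eta\theta(u/\Lambda-6)\in[0,1]$. Hence $\|b-s'\|\le R$ throughout, and $|\partial_tf+1|\le R^2/\Lambda\le1/2$. Including rounding, each step advances $t$ by between $\eta/4$ and $2\eta$.

The factor $\theta$ equals 1 on an interval of length $8\Lambda$, which therefore contains at least $\Lambda/\eta$ iterates. From then on,

$$\|b-s'\|\le Re^{-\Lambda}+\gamma/2\le\delta .$$

For $12\Lambda\le u<23\Lambda-5$, we have locally

$$f=-t+\tfrac12\,\theta(u/\Lambda-17)\,\|(a-s',w)\|^2 .$$

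Now the gradient does not move $b$, and the same argument gives $\|(a-s',w)\|\le\delta$. Afterwards the gradient moves only $t$.

In case (ii), put $u'=t-t_{g+1}$. For $u'\in[-5,-4]$,

$$\partial_tf=-1+\theta'(u')\big(u'+u'^2/2-h(s')\big)+\theta(u')(1+u')\in[-29,-1].$$

As $\eta\le1/50$, each step there advances $t$ by between $\eta/4$ and 1. So $u'$ enters $[-4,-3]$ within $5\ell E$ steps of the mutation. It then stays in $[-4,4]$, where each step multiplies it by $1-\eta$. At least $\ell\ln(8/\gamma)$ steps remain, so finally $|u'|\le\gamma/2+\gamma/2$.

In case (iii), we have $f=-\psi_E(t)$ locally. The clock passes $E+1$ within $5\ell E$ steps of the mutation, and later falls by at most $\gamma/2$. □

**Lemma 4.** *For every crossover program, the function $f$ of Section 3 satisfies Theorem 2(1), and the point is found within $G$ generations.*

*Proof.* Every one-dimensional marginal of the uniform distribution on a ball of radius at least 1 has density at most $\sqrt d$. Hence all $NG$ mutation vectors are clean, except with probability

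$$NG\cdot N\cdot16\delta\sqrt d\le1/(2\nu).$$

Condition on this event. The vectors remain independent, and their dice remain uniform by rotational symmetry.

We show by induction that at the start of generation $g$, each individual rests at $(g,s)$, where $s$ is its state in the discrete process. This holds for $g=0$. Indeed, $\mathbf 0$ is stationary, and by Eq. (3) the initial GD steps move it by at most $\gamma/2$.

In generation $g<G-1$, Lemma 3(ii) and Eq. (3) show that an unblocked individual with proposal $s'$ reaches a value within $\gamma^2/2$ of $-t_{g+1}-h(s')$. Among these individuals, a higher score thus means a smaller value, even after rounding. This proves the induction step for $K$-truncation.

For EGD, line 1 of Algorithm 1 takes no steps, because all individuals rest. An unblocked individual improves by at least $23\Lambda-7$ and escapes. A blocked one does not escape, by Lemma 3(i) and $\gamma^2/2+2\zeta\le\epsilon'$. It returns to a point with value in $[-t_g-16,-t_g-9]$.

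If some individual is unblocked, the mean is at most

$$-t_g-9-23\Lambda/N\le-t_g-32 .$$

So exactly the blocked individuals are replaced, and they are replaced by an unblocked one of highest score. This is the discrete process.

By Lemma 2, with probability at least $1-1/(2\nu)$, the induction continues to the last generation and $s^*$ is proposed there. Lemma 3(iii) and Eq. (2) give the required point. The number of iterations is at most $(G+1)(L+1)\le\nu^CL$. □

For the lower bound, view the steps $1,\dots,M$ as the vertices of a graph. The parents of $v$ are the steps that last wrote its operands, and its *label* $\lambda(v)$ is the string it writes. The next proof adapts the pebbling argument for random oracles [Dwork *et al.*, 2005; Dziembowski *et al.*, 2011].

**Lemma 5.** *Fix a wiring in which vertex $M$ has pebbling number at least $\kappa\ge3$. Let $H_1,\dots,H_M$ be independent uniformly random maps. Then the conclusion of Theorem 2(2) holds for all algorithms with $S\le(\kappa-2)n/2$ bits.*

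*Proof.* Fix the random tape, and let $Q=\nu^d$. Add a vertex $M+1$ whose only parent is $M$. A *probe* is a triple $(v,y,y')$. It is *correct for $v$* if $y,y'$ are the true operands of $v$, where the operands of $M+1$ are $(y^*,0^n)$.

Each query $x$ determines at most one probe, independently of the maps $H_v$.

- If $t-t_g\in[-5,11\Lambda]$ for some $g<G$, and $\|a-s\|\le5$, the probe is the index of the entry read by $F_g(s,\cdot)$, if there is one.
- If $t\ge t_G$ and $\|a-s(y)\|\le5$, the probe is $(M+1,y,0^n)$.

Near $x$, the function $f^\circ$ depends on the maps only through the probed entry, and it does not depend on them in the second case. Furthermore, $f=f^\circ$ near $x$ unless the probe is correct for $M+1$. By Eq. (2), it suffices to run the algorithm on $f^\circ$ and bound the probability of such a probe.

Fix a time $i$ and a memory content, and consider the run resumed from this content after query $i$. Call $v\le M$ *anticipated* if some query of this run is correct for a child of $v$, while no earlier query of this run is correct for $v$. We claim that

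$$\Pr[\text{at least } j \text{ vertices are anticipated}]\le(MQ2^{-n})^j\le2^{-jn/2}.\tag{4}$$

The second inequality holds because $MQ\le\nu^{d+2}\le2^{n/2}$.

For the first, draw uniform labels $\lambda(1),\dots,\lambda(M)$ and independent uniform maps $H'_v$. Let $H_v$ equal $\lambda(v)$ on the true operands of $v$, and $H'_v$ elsewhere. This gives the correct distribution.

Fix the maps $H'_v$, distinct vertices $v_1,\dots,v_j$, query numbers $q_1,\dots,q_j$, and the labels of all other vertices. Suppose that each $v_l$ is anticipated, and that $q_l$ is the first query of the resumed run that is correct for a child of $v_l$. We recover $\lambda(v_1),\dots,\lambda(v_j)$ by replaying the run.

At query $q$, with probe $(v,y,y')$, first read $\lambda(v_l)$ from the probe for every $l$ with $q_l=q$. If a parent of $v$ still has an unknown label, then it is some $v_l$ with $q_l>q$, so the probe is incorrect. Otherwise we can check whether it is correct. An incorrect probe with $v\le M$ is answered from $H'_v$. A correct one needs $\lambda(v)$, which is known: if $v=v_l$, then $q_l<q$ because $v_l$ is anticipated. Other queries need no entry.

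Thus at most one of the $2^{jn}$ choices of these labels is consistent with our supposition. A union bound over the at most $(MQ)^j$ choices of vertices and query numbers proves Eq. (4).

Now let $\Pi_i$ be the set of vertices anticipated from the actual memory content after query $i$. The initial content is fixed, so $\Pr[\Pi_0\ne\emptyset]\le2^{-n/2}$. A union bound over all times and contents gives

$$\Pr[\exists\, i\in[Q]:|\Pi_i|\ge\kappa]\le Q\,2^S\,2^{-\kappa n/2}\le2^{-n/2}.$$

Suppose that neither event occurs. If $v\in\Pi_i\setminus\Pi_{i-1}$, then query $i$ is correct for $v$. So $v$ is unique, and all its parents lie in $\Pi_{i-1}$. Hence $(\Pi_i)$ is a pebbling with fewer than $\kappa$ pebbles, and it never contains $M$. But a query $i$ that is correct for $M+1$ would put $M$ in $\Pi_{i-1}$. The success probability is therefore at most $2\cdot2^{-n/2}\le\nu^{-d}$. □

*Proof of Theorem 2.* Evaluate the pyramid of width $k-1$ row by row, from left to right. Vertex $(j,i)$ is written to $X_i$. Its operands are $X_i,X_{i+1}$ if $j\ge1$, and the zero register $X_k$ twice if $j=0$. This wiring has at most $N^2$ steps.

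Take one function for each choice of the operators. Part (1) is Lemma 4. Part (2) follows from Theorem 1(1) and Lemma 5, since $(k-3)n/2\ge cNd\log\nu$. □

We now compare the two parts of Theorem 2. Let $\epsilon,\epsilon'$ be inverse polynomial in $\nu$, and let $L$ be polynomial. This includes the parameter setting in Theorem 2 of Xue *et al.* [2021], when $\epsilon$ is a sufficiently small inverse polynomial. Then $O(\log\nu)$ bits per number suffice, so EGD is itself an $O(Nd\log\nu)$-bit algorithm making $\nu^{O(1)}$ queries. The memory bound in part (2) is thus tight up to a constant factor. The query bound is tight up to a constant in the exponent, because grid search succeeds with $\nu^{O(d)}$ queries.

**Remark 1.** *With $O(\log\nu)$-bit numbers and $N$ large enough, the following methods need more than $(Nd)^d$ queries on these functions:*

*(1) GD, PGD, momentum methods, Langevin dynamics and simulated annealing, with any number of independent runs;*

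*(2) every EA that stores at most a sufficiently small constant fraction of $N$ solutions, whatever its operators, including EGD with such a population;*

*(3) every method that stores $O(d^2)$ numbers, such as Newton-type methods, once $N/d$ exceeds a large constant.*

The construction uses many generations. Theorem 3 shows that this is necessary. Its first part builds on the practice of storing individuals by their random seeds [Such *et al.*, 2017].

**Theorem 3.** *(1) Let $f$ be any differentiable function. Suppose that EGD, started at $\mathbf 0$ and using $\beta$-bit fixed-point numbers, completes $G$ generations in $T$ iterations. Then an algorithm with $O((d+G)(\beta+\log(NT)))$ bits finds all iterates of this run with $O(NG^2T)$ queries.*

*(2) Let $d\ge5$, $N\ge C\log^2d$ and $G\ge Cd\log^4\nu$. There is a family on which EGD satisfies Theorem 2(1) within $G$ generations, and Theorem 2(2) holds for $c\min\{Nd,\,G/\log^4\nu\}$ bits.*

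*Proof.* For (1), read the mutation vectors from the random tape. For each finished generation $g$, record the mean value, the index $p_g$ of the best individual, and the last generation $j_g<g$ in which individual $p_g$ was replaced, if any.

Between replacements, an individual's path depends only on its own mutation vectors. The best individual of generation $g$ is therefore obtained by running individual $p_g$ alone, starting from the best individual of generation $j_g$, or from $\mathbf 0$. Following these pointers recomputes it with $O(T)$ queries and $O(d+G)$ stored numbers.

To replay any individual, run it alone and use the recorded means to decide when it is replaced. At each replacement, recompute the corresponding best individual. This takes $O(GT)$ queries. Replaying the $N$ individuals one after another produces the record of the next generation. Doing so for all $G$ generations proves (1).

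For (2), let $M=\min\{k-1,\lfloor c'G/(d\mu^4)\rfloor\}$ for a small constant $c'$. Take the graph of Theorem 1(2), restricted to the hard vertex and its ancestors. Evaluate it in topological order, with one register per vertex and the zero register for missing operands. By Eq. (1) with $\tau=2\mu$, and by Lemma 4, EGD succeeds within $G$ generations. Lemma 5 applies up to $\Omega(nM/\log M)\ge\Omega(Md)$ bits, which is the claimed amount. □

For polynomial running time and logarithmic precision, a run of $G\ge d$ generations is thus worth $\min\{Nd,G\}$ bits in the worst case, up to logarithmic factors in both the range of $G$ and the amount.

## 5 Conclusion

In this paper, we have shown that the population of EGD cannot in general be traded for a better algorithm. At every population size above $C\log^2d$, there are smooth functions on which cutting the memory by a constant factor turns polynomial time into the cost of exhaustive search. No crossover is needed, because selection can carry information between lineages.

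These are worst-case results. The functions are built for the purpose and the polynomial exponents are large, so we make no claim about typical learning tasks. It remains open whether a natural problem class shows a similar separation. Another open question is whether the separation extends to tournament and fitness-proportional selection, under which stored states are exposed to genetic drift.
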